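\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\nbr}[1]{\left\|#1\right\|}

\title{Last-Iterate Convergence Analysis of Gradient Descent\\ with Proportional Updates and Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Several optimizers for deep networks use the gradient only to choose a direction, and let the size of the current weights decide how far to move. LARS~\cite{lars} and PercentDelta~\cite{pd} are early examples. For a single block of weights and a fixed learning rate $\eta$, the LARS update is
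\begin{equation}\label{eq:lars}
w_{k+1}=w_k-\eta\frac{\nbr{w_k}}{\nbr{\nabla f(w_k)}}\nabla f(w_k),
\end{equation}
where $\nbr{\cdot}$ is the Euclidean norm. If the gradient vanishes, the iterate stays where it is.

Gitman, Dilipkumar and Parr~\cite{gdp} analyzed this update for strongly convex $f$ with Lipschitz gradient. Assuming that $\nbr{w_j}\ge M>0$ for all $j$, they bound the error of the best of the first $k$ iterates by $C_1/(\eta k)+C_2\eta^2$, with $C_1$ proportional to $1/M$. This gives accuracy $\epsilon$ in $O(\epsilon^{-1.5})$ steps. The assumption concerns the run itself, and it excludes the main difficulty of the method: steps shrink near the origin, which can capture the iterates even when it is far from optimal.

In this paper we remove that assumption without changing the algorithm. Let $f:\R^n\to\R$, $n\ge2$, be convex with $L$-Lipschitz gradient and a minimizer $w^*$. Draw $w_0$ uniformly from the ball of radius $\rho$ about the origin. We prove that, with high probability,
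\begin{equation}\label{eq:intro}
f(w_k)-f(w^*)\le CL\rbr{\rho+\nbr{w^*}}^2\rbr{\frac1k+\eta^2\log k}
\end{equation}
for $k$ between an explicit threshold of order $\eta^{-1}\log(1/\eta)$ and $1/(100\eta^2)$. Here $C$ is an absolute constant, and the threshold does not involve the dimension. The bound is for the last iterate, needs no strong convexity, and has $1/k$ in place of $1/(\eta k)$. It gives complexity $O(\epsilon^{-1})$, and its strongly convex version gives $O(\epsilon^{-1/2})$. We also prove lower bounds, disprove the conjecture stated in~\cite{gdp}, and settle the smooth case of a question of Takezawa and Gorbunov~\cite{tg} on normalized gradient descent.

\section{Related Work}

After~\cite{gdp}, You et al.~\cite{lamb} proved stationarity guarantees for layer-wise LARS and LAMB on stochastic non-convex problems. They replace the weight norm by a function of it that lies between two positive constants, so the difficulty at the origin does not arise. Bernstein et al.~\cite{fromage} pointed out that proportional updates can compound and inflate the weights. We know of no earlier rate for~\eqref{eq:lars} on general smooth convex functions that does without a lower bound on the norms of the iterates.

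Update~\eqref{eq:lars} is normalized gradient descent (NGD) with step lengths $s_j=\eta\nbr{w_j}$. The classical analysis of NGD~\cite{nesterov,grimmer} bounds the error of the best iterate by
\[
\frac L2\rbr{\frac{R^2+\sum_js_j^2}{2\sum_js_j}}^2,\qquad R=\nbr{w_0-w^*};
\]
see~\cite{orabona} for averaged iterates. If $\nbr{w_j}\ge M$ is granted, this already gives $O(\epsilon^{-1})$ for the best iterate. Its leading term is proportional to $1/(M\eta k)^2$, so the constant grows polynomially in $1/M$ and the rate $1/k$ requires $\eta$ of order $k^{-1/2}$. For the last iterate, Takezawa and Gorbunov~\cite{tg} prove $O(LR^2\log^2k/k)$ with the constant step length $R/\sqrt k$, and $O(LR^2/k)$ with linearly decreasing lengths. They leave the tightness of the first bound open. We show that the true order is $\log k/k$, and that a smaller constant step length achieves $1/k$. For non-smooth functions, by contrast, no constant step avoids a logarithmic loss~\cite{zg}.

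Our proofs build on several known ideas. Lemma~\ref{lm:norm} is an approximate form of the self-contractedness of gradient trajectories~\cite{dls,gbr}. Lemma~\ref{lm:grad} extends the monotonicity of the gradient norm under steps below $2/L$ (see~\cite{rgp}). The tendency of NGD to settle at an effective step of order $1/L$ is studied in~\cite{alp,dowg}. Using an earlier iterate as the comparison point is a standard last-iterate technique~\cite{sz}, and the harmonic weights in Theorem~\ref{th:lower} are adapted from non-smooth lower bounds~\cite{hlpr,zg}. Pulling a small set back through the update map is the method used in~\cite{lsjr} to show that gradient descent avoids saddle points.

We begin with three planar examples, which show what a general bound can look like. Section~\ref{sec:general} then treats arbitrary convex functions.

\section{Convergence analysis of 2D functions}\label{sec:2d}

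In this section $w=(x,y)$, $r_j=\nbr{w_j}$ and $L=1$. The Huber function $\psi_c(t)$ equals $t^2/2$ for $|t|\le c$ and $c|t|-c^2/2$ otherwise.

\subsection{Divergence over long horizons}

Conjecture~1 of~\cite{gdp} asserts that, for convex $f$ with Lipschitz gradient, the cosine of the angle between $w-w^*$ and $\nabla f(w)$ is bounded below by a positive constant. This is false: for $f=\sqrt{1+x^2}+y^2/2$, the cosine at $(t^2,t)$, $t>0$, is at most $2/t$. The boundedness of the iterates, which the conjecture was meant to imply, also fails.

\begin{prop}\label{pr:div}
Let $f(w)=\psi_1(\nbr w)-x$. For every $\eta>0$ there is a unit vector $w_0$ such that $f(w_k)\to\infty$.
\end{prop}
\begin{proof}
The function is convex with $1$-Lipschitz gradient, and attains its minimum $-1/2$ at $(1,0)$. In complex notation, the normalized gradient at $re^{i\theta}$ is $ie^{i\theta/2}$ when $r\ge1$ and $0<\theta<\pi$. By continuity there is $\theta\in(0,\pi/3)$ with $\sin2\theta=\eta\cos(3\theta/2)$. For this angle
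\[
e^{i\theta}-\eta ie^{i\theta/2}=qe^{-i\theta},\qquad q=\frac{\cos(\theta/2)}{\cos(3\theta/2)}>1 .
\]
Take $w_0=e^{i\theta}$. By symmetry $w_k=q^ke^{(-1)^ki\theta}$, and so $f(w_k)+1/2=q^k(1-\cos\theta)$.
\end{proof}

Since $q=1+\eta^2/4+O(\eta^4)$, the error grows exponentially in $\eta^2k$. We therefore work on the horizon
\begin{equation}\label{eq:hor}
1\le k\le\frac1{100\eta^2},
\end{equation}
which in particular forces $\eta\le1/10$.

\subsection{Oscillation across a valley}

The next example shows that no learning rate in this range does better than $1/k$.

\begin{prop}\label{pr:zig}
Assume~\eqref{eq:hor} and $\eta k\ge1$. Let $\alpha=1/(128k)$, $\beta=\sqrt{\eta^2/64-\alpha^2}$ and $f=\psi_\alpha(x)+\psi_\beta(y)$. For a set of starting points of area at least $1/(160e)$ in the disc of radius $3$, all $j\le k$ satisfy $r_j\ge3/4$ and $f(w_j)-\min f\ge1/(256k)$.
\end{prop}
\begin{proof}
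First let $w_0$ lie in $W=\{7/8\le x\le1,\ |y-4\beta x|\le\beta/2\}$, and put $e_j=|y_j|-4\beta x_j$. We show by induction that $3/4\le x_j\le1$ and $|e_j|\le2\beta$ for $j\le k$. These bounds give $\beta\le|y_j|\le6\beta$ and $0\le r_j-x_j\le24\beta^2\le\eta^2$. The gradient is then $(\alpha,\beta\operatorname{sign}y_j)$, of norm $\eta/8$, so
\begin{gather*}
x_{j+1}=x_j-8\alpha r_j,\qquad |y_{j+1}|=8\beta r_j-|y_j|,\\
e_{j+1}=-e_j+8\beta(r_j-x_j)+4\beta(x_j-x_{j+1}).
\end{gather*}
For $j<k$ it follows that $x_0-x_{j+1}\le16\alpha k=1/8$ and $|e_{j+1}|\le\beta/2+8\beta\eta^2k+\beta/2\le2\beta$. This closes the induction. Also $x\ge3/4$ implies $f\ge\alpha/2$.

On the quadrant $x\ge\alpha$, $y\ge\beta$, the update equals $T_0(w)=w-8\nbr w(\alpha,\beta)$. This map is the identity minus an $\eta$-Lipschitz map, so it is a $(1+\eta)$-Lipschitz bijection of the plane. Its inverse increases both coordinates. Hence the conclusion also holds on $T_0^{-i}W$ for $0\le i\le1/(2\eta)$. These sets lie in the disc of radius $3$, since $(1-\eta)^{-i}\le2$. They are disjoint, because $3\beta\le y\le4.5\beta$ on $W$ and each inverse step raises $y$ by at least $7\beta$. Each has area at least $(1+\eta)^{-2i}\beta/8\ge\eta/(80e)$.
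\end{proof}

\subsection{Origin as a source of delay}

On the line, LARS with $\eta<1$ cannot cross the origin~\cite{gdp}. In the plane it can go around, but this may take a long time.

\begin{prop}\label{pr:delay}
Assume~\eqref{eq:hor}, $\eta k\ge1$ and $0<\rho\le a$. Let $\gamma=\rho/(40\eta k)$ and $f=\psi_\gamma(x+a)+y^2/2$, so that $\nbr{w^*}=a$ and $\nbr{\nabla f(0)}=\gamma$. If $w_0$ is uniform in the disc of radius $\rho$, then with probability at least $1/6$,
\[
f(w_k)-f(w^*)\ge\frac{\rho\nbr{w^*}}{80\,\eta k}.
\]
\end{prop}
\begin{proof}
The event $x_0\ge\rho/2$ has probability $\frac13-\frac{\sqrt3}{4\pi}>\frac16$. On this event we claim that, for $j\le k$,
\[
x_j\ge\tfrac\rho2e^{-10\eta j},\qquad r_j\le\rho,\qquad|y_j|\le\rho e^{-(x_0-x_j)/\gamma}.
\]
Suppose this holds at $j$. Either $x_j\ge\rho/4$, or $|y_j|\le\rho e^{-10\eta k}\le2x_j$. In both cases $r_j\le4x_j$, so $x_{j+1}\ge(1-4\eta)x_j\ge e^{-10\eta}x_j$. The gradient is $(\gamma,y_j)$. Thus $x_{j+1}=x_j-h\gamma$ and $y_{j+1}=(1-h)y_j$ for some $0<h\le\eta\rho/\gamma<1$, which gives the other two inequalities at $j+1$. Finally, $x_k>0$ implies $f(w_k)\ge\psi_\gamma(a)\ge\gamma a/2$.
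\end{proof}

Passing the origin can therefore cost on the order of $L\rho/(\eta\nbr{\nabla f(0)})$ steps. We will see that, up to logarithmic terms, it is unlikely to cost more.

\section{General convex function with Lipschitz gradient}\label{sec:general}

From now on $f:\R^n\to\R$ has $L$-Lipschitz gradient and a minimizer $w^*$, and is $m$-strongly convex for some $m\ge0$. We put $\kappa=L/m$, so plain convexity is the case $\kappa=\infty$. The letter $C$ denotes sufficiently large absolute constants, which may differ between occurrences.

A \emph{normalized sequence} is one of the form $w_{j+1}=w_j-s_j\nabla f(w_j)/\nbr{\nabla f(w_j)}$ with $s_j>0$, stopped if the gradient vanishes. LARS started at $w_0\ne0$ is the case $s_j=\eta\nbr{w_j}$. We write
\[
f_j=f(w_j),\quad f^*=f(w^*),\quad r_j=\nbr{w_j},\quad G_j=\nbr{\nabla f(w_j)},\quad h_j=s_j/G_j .
\]
For a number $D\ge\nbr{w_0}+\nbr{w^*}$, our error bounds are expressed through
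\[
\ell_k=1+\log\min\{k,\kappa\},\qquad\E_k=LD^2\rbr{\frac{e^{-k/(40\kappa)}}k+\eta^2\ell_k}.
\]

We first show that most steps of LARS have effective size $h_j$ at least $1/(10L)$. This yields a deterministic rate in which closeness to the origin costs only a logarithmic delay. We then bound that closeness for a random start. The lemmas and theorems are proved in the Appendix.

\subsection{Basic properties of the iterates}

The norm of the iterates may fall and then rise. Up to a constant factor, it cannot rise and then fall.

\begin{lemma}\label{lm:norm}
Under~\eqref{eq:hor}, LARS satisfies $r_j\le3D$ and $\nbr{w_j-w^*}\le2D$ for $j\le k$. Moreover, $r_j\le5\max\{r_a,r_b\}$ whenever $a\le j\le b\le k$.
\end{lemma}

The gradient norm can increase only when it is already small compared with the step length.

\begin{lemma}\label{lm:grad}
Every normalized sequence satisfies $G_{j+1}\le\max\{G_j,Ls_j\}$. If $a<b$ and $Ls_j<G_b$ for all $a\le j<b$, then
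\[
G_a\ge G_{a+1}\ge\dots\ge G_b\qquad\text{and}\qquad\sum_{j=a}^{b-1}s_j\le2\frac{G_a}{G_b}\nbr{w_a-w_b}.
\]
\end{lemma}

Call an index $j$ \emph{short} if $G_j>10Ls_j$, that is, if $h_j<1/(10L)$. The two lemmas imply that only $O(1/\eta)$ short steps can share the same dyadic scales of $r_j$ and $G_j$, and that few pairs of scales occur.

\begin{lemma}\label{lm:count}
Consider LARS under~\eqref{eq:hor}.
\begin{enumerate}
\item[(a)] Let $0<r_-\le r_+$ and $0<G_-\le G_+$. At most $\frac C\eta\big(1+\log\frac{r_+G_+}{r_-G_-}\big)$ short indices $j\le k$ have $r_j\in[r_-,r_+]$ and $G_j\in[G_-,G_+]$.
\item[(b)] If $r_j\ge M>0$ for all $j\le k$, then at most $\frac C\eta\big(1+\log\min\{\kappa,1/\eta\}+\log\frac DM\big)$ indices $j\le k$ are short.
\end{enumerate}
\end{lemma}

\subsection{Rate of convergence from a fixed starting point}

Steps that are not short make progress at the rate of ordinary gradient descent, and the last iterate is never much worse than the best one.

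\begin{lemma}\label{lm:rate}
Let $k\ge1$, and consider a normalized sequence with $s_j\le s$ for $j\le k$.
\begin{enumerate}
\item[(a)] If at most $k/2$ indices $j<k$ are short, then
\[
\min_{j\le k}f_j-f^*\le10L\nbr{w_0-w^*}^2\frac{e^{-k/(40\kappa)}}k+5Ls^2 .
\]
\item[(b)] In all cases, $f_k\le\min_{j\le k}f_j+CLs^2\ell_k$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:det}
Run LARS from any $w_0\ne0$, and assume~\eqref{eq:hor}.
\begin{enumerate}
\item[(a)] If $r_j\ge M>0$ for $j\le k$ and $\eta k\ge C(\ell_k+\log(D/M))$, then $f(w_k)-f^*\le C\E_k$.
\item[(b)] If $\eta k\ge C\log(1/\eta)$, then $f(w_k)\le f(0)+C\E_k$.
\end{enumerate}
\end{theorem}

Part (a) uses the hypothesis of~\cite{gdp}, but $M$ no longer appears in the error.

\subsection{Rate of convergence from a random starting point}

Let $w_0$ be uniform in the ball $B_\rho=\{\nbr w\le\rho\}$, and put
\[
D=\rho+\nbr{w^*},\qquad\chi=\frac{L\rho}{\nbr{\nabla f(0)}}\in(0,\infty].
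\]
Along trajectories that approach the origin, LARS shrinks the measure $dw/\nbr w$ by a total factor of at most $e^{C(1+n\chi)}$. When $n\ge2$, this measure gives little mass to small balls. Hence few starting points can lead into such a ball.

\begin{theorem}\label{th:origin}
Let $n\ge2$ and $0<\delta<1$. Assume~\eqref{eq:hor} and $\eta\chi\le1/100$. With probability at least $1-\delta^n$,
\[
\min_{j\le k}\nbr{w_j}\ge\rho\exp\big(-C(1+\chi+\log(1/\delta))\big).
\]
\end{theorem}

This bound is exponentially small in $\chi$. It suffices because Theorem~\ref{th:det} depends only on $\log M$. Together they give the main result.

\begin{theorem}\label{th:main}
Let $n\ge2$, and let $f:\R^n\to\R$ be convex with $L$-Lipschitz gradient and a minimizer $w^*$. Run~\eqref{eq:lars} from a uniform point of $B_\rho$. Let $0<\delta<1$ and $1\le k\le1/(100\eta^2)$.
\begin{enumerate}
\item[(a)] If $\eta k\ge C\big(\ell_k+\chi+\log\frac D{\rho\delta}\big)$, then with probability at least $1-\delta^n$,
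\[
f(w_k)-f^*\le CLD^2\rbr{\frac{e^{-k/(40\kappa)}}k+\eta^2\ell_k}=C\E_k.
\]
\item[(b)] If $\eta k\ge C\log\frac D{\eta\rho\delta}$, then for any value of $\chi$, with probability at least $1-\delta^n$,
\[
f(w_k)-f^*\le C\E_k+\frac{CL\rho\nbr{w^*}}{\eta k}.
\]
\end{enumerate}
\end{theorem}

If $\chi=\infty$, the origin is a minimizer, and Theorem~\ref{th:det}(b) gives~\eqref{eq:intro} from every starting point.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:main}, each of the following bounds holds with probability at least $1-\delta^n$.
\begin{enumerate}
\item[(i)] Fix $f,\rho,\delta$. For all large $k$, the learning rate $\eta=1/(10\sqrt{k\log k})$ gives $f(w_k)-f^*\le CLD^2/k$. Thus $O(\epsilon^{-1})$ steps suffice.
\item[(ii)] Fix $f,\rho,\delta$ with $m>0$ and $w^*\ne0$, and let $K=C(1+\log\kappa+\chi+\log\frac D{\rho\delta})$. For $k\ge100K^2$, the learning rate $\eta=K/k$ gives
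\[
f(w_k)-f^*\le CLD^2\,\frac{\kappa+K^2(1+\log\kappa)}{k^2}.
\]
Thus $O(\epsilon^{-1/2})$ steps suffice.
\item[(iii)] Let $w^*\ne0$ and $k\ge C(1+|\log\nbr{w^*}|)^3$. With $\eta$ as in (i) and $\rho=\delta=\exp(-k^{1/3})$, we have $f(w_k)-f^*\le CL\nbr{w^*}^2/k$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), $\eta^2\ell_k\le1/k$ and $\eta k/\log k\to\infty$. Apply Theorem~\ref{th:main}(a), or Theorem~\ref{th:det}(b) if $\chi=\infty$. In (ii), $\chi$ is finite and $\eta k=K$. Apply Theorem~\ref{th:main}(a) and use $e^{-k/(40\kappa)}\le40\kappa/k$. In (iii), the condition on $k$ gives $\rho\le\eta\nbr{w^*}$ and $\log\frac D{\eta\rho\delta}\le4k^{1/3}$, while $\eta k=\frac1{10}\sqrt{k/\log k}$. So Theorem~\ref{th:main}(b) applies, with $D\le2\nbr{w^*}$ and last term at most $CL\nbr{w^*}^2/k$.
\end{proof}

The parameters in (iii) depend on $k$ alone. As in distance-adaptive methods~\cite{dog,dowg}, a tiny initial scale grows to the right size by itself.

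\subsection{Convergence with constant step length}

The same lemmas apply to NGD.

\begin{theorem}\label{th:ngd}
Consider a normalized sequence with $s_j\equiv s$, and let $R=\nbr{w_0-w^*}$. If $k\ge1$ and $sk\ge CR\log(2+R/s)$, then
\[
f(w_k)-f^*\le CL\rbr{\frac{R^2e^{-k/(40\kappa)}}k+s^2\ell_k}.
\]
\end{theorem}

One construction shows that the factor $\log k$ is needed for both methods. Its iterates lie on a sphere about the origin, where LARS and NGD coincide.

\begin{theorem}\label{th:lower}
Let $k\ge1$, $L,s>0$, $r\ge10s\sqrt k$ and $R\ge s\sqrt k$. There are a convex $f:\R^{k+2}\to\R$ with $L$-Lipschitz gradient, a minimizer $w^*$, and a point $w_0$ with $\nbr{w_0-w^*}=R$, such that the normalized sequence with $s_j\equiv s$ satisfies $\nbr{w_j}=r$ for all $j\le k$ and
\[
f(w_k)-f^*\ge\frac{Ls^2(1+\log k)}{256}.
\]
In particular, $w_0,\dots,w_k$ is also a run of LARS with $\eta=s/r$.
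\end{theorem}

For $s=R/\sqrt k$, the worst-case last-iterate error of NGD is therefore $\Theta(LR^2\log k/k)$. This answers the question of~\cite{tg} for Lipschitz gradients. For every constant step length between $CR\log k/k$ and $R/\sqrt{k\log k}$, the error is $O(LR^2/k)$.

\section{Discussion}

For convex functions, Proposition~\ref{pr:zig} and Theorem~\ref{th:lower} (with $R=r$) show that the error bound in Theorem~\ref{th:det}(a) is optimal up to an absolute constant, even when $M$ is comparable to $D$.

For a random start, Propositions~\ref{pr:zig} and~\ref{pr:delay} show that the terms $LD^2/k$ and $L\rho\nbr{w^*}/(\eta k)$ in Theorem~\ref{th:main}(b) each occur with constant probability. A term of order $1/(\eta k)$, as in~\cite{gdp}, is thus needed while the iterates may still be passing the origin. It disappears once $\eta k$ exceeds a constant multiple of $\chi$. Proposition~\ref{pr:div} shows that~\eqref{eq:intro} cannot extend to all $k$, and the one-dimensional example of~\cite{gdp} shows that $n\ge2$ is necessary.

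Our lower bound for the factor $\log k$ uses a chosen starting point and a dimension that grows with $k$. We have not shown that this factor is needed for a random start. Nor do we claim that the factor $\log\kappa$, or the logarithms in the thresholds on $\eta k$, are optimal.

\section{Conclusion}

In every dimension above one, random initialization replaces the assumption that LARS stays away from the origin. With a fixed learning rate, the last iterate reaches accuracy $\epsilon$ in $O(\epsilon^{-1})$ steps on smooth convex functions, and in $O(\epsilon^{-1/2})$ steps on smooth strongly convex functions with nonzero minimizer. Like the theory in~\cite{gdp}, these results concern one block of weights and exact gradients. Layer-wise scaling, momentum and gradient noise are not covered.

\newpage
\section*{Appendix}

Write $g_j=\nabla f(w_j)$ and $u_j=g_j/G_j$. We use three standard facts~\cite[Section 2.1]{nesterov}. The first is cocoercivity:
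\begin{equation}\label{eq:coco}
\nbr{\nabla f(w)-\nabla f(z)}^2\le L\inner{\nabla f(w)-\nabla f(z)}{w-z}.
\end{equation}
The other two hold for a normalized step with $g_j\ne0$, and follow from smoothness and from $m$-strong convexity respectively:
\begin{align}
f_{j+1}&\le f_j-s_j\rbr{G_j-Ls_j/2},\label{eq:desc}\\
\nbr{w_{j+1}-z}^2&\le(1-mh_j)\nbr{w_j-z}^2-2h_j\rbr{f_j-f(z)}+s_j^2\qquad\text{for all }z.\label{eq:dist}
\end{align}
At a short index, \eqref{eq:coco} gives
\begin{equation}\label{eq:short}
\nbr{w_{j+1}-w^*}^2\le\nbr{w_j-w^*}^2-h_j(2/L-h_j)G_j^2\le\nbr{w_j-w^*}^2.
\end{equation}

\medskip\noindent\textbf{Lemma~\ref{lm:norm}.} \emph{Bounds on the norms of the iterates.}

\begin{proof}
By~\eqref{eq:dist}, if $f(z)\le f_j$ then
\begin{equation}\label{eq:fejer}
\nbr{w_{j+1}-z}^2\le\nbr{w_j-z}^2+\eta^2r_j^2 .
\end{equation}
This also holds when $g_j=0$. Let $\bar r=\max_{j\le k}r_j$. Taking $z=w^*$ and using $\eta\sqrt k\le1/10$, we get $\nbr{w_j-w^*}\le D+\bar r/10$. Hence $\bar r\le2D+\bar r/10$, and the first two claims follow.

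Now let $\bar r=\max_{a\le j\le b}r_j$, and let $z=w_p$ have the smallest value of $f$ among $w_a,\dots,w_b$. Summing~\eqref{eq:fejer} from $p$ gives $\nbr{w_b-z}\le\bar r/10$. Summing from $a$ gives $\nbr{w_j-z}\le\nbr{w_a-z}+\bar r/10$ for $a\le j\le b$. Therefore
\[
r_j\le r_a+2\nbr z+\bar r/10\le r_a+2r_b+3\bar r/10 ,
\]
and so $\bar r\le\frac{30}7\max\{r_a,r_b\}$.
\end{proof}

\noindent\textbf{Lemma~\ref{lm:grad}.} \emph{Gradient norms and path length.}

\begin{proof}
The first claim is trivial if $g_j=0$. Otherwise~\eqref{eq:coco} gives $\nbr{g_{j+1}-g_j}^2\le-Ls_j\inner{g_{j+1}-g_j}{u_j}$. Completing the square,
\[
\nbr{g_{j+1}-(G_j-Ls_j/2)u_j}\le Ls_j/2 .
\]
Thus $G_{j+1}\le|G_j-Ls_j/2|+Ls_j/2\le\max\{G_j,Ls_j\}$.

For the second claim, $G_{j+1}\ge G_b>Ls_j$ forces $G_j\ge G_{j+1}$, so monotonicity follows by backward induction. Then~\eqref{eq:desc} gives $f_j-f_{j+1}\ge s_jG_b/2$ for $a\le j<b$. Sum these inequalities and use $f_a-f_b\le G_a\nbr{w_a-w_b}$.
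\end{proof}

\noindent\textbf{Lemma~\ref{lm:count}.} \emph{The number of short steps.}

\begin{proof}
First, if $i<j\le k$ are both short, then $G_j\le G_i$. Indeed, Lemma~\ref{lm:norm} gives
\[
Ls_l\le5L\max\{s_i,s_j\}<\max\{G_i,G_j\}\qquad(i\le l\le j).
\]
If $G_j>G_i$, Lemma~\ref{lm:grad} applies on $[i,j]$ and gives $G_i\ge G_j$, a contradiction.

Give each short index the \emph{type} $(x_j,y_j)=(\lfloor\log_2r_j\rfloor,\lfloor\log_2G_j\rfloor)$, and let $N(x,y)$ count the short indices $j\le k$ of type $(x,y)$. Suppose this type occurs, and let $a\le b$ be its first and last index. For $a\le l\le b$ we have $r_l\le10r_b$, and so $Ls_l\le10Ls_b<G_b$. Since $G_a\le2G_b$, Lemma~\ref{lm:grad} yields
\[
(N(x,y)-1)\,\eta2^x\le4\nbr{w_a-w_b}.
\]
We always have $\nbr{w_a-w_b}\le4\cdot2^x$. If $m>0$, we also have $\nbr{w_a-w_b}\le(G_a+G_b)/m\le4\cdot2^y/m$, and shortness gives $2^{y-x}/(m\eta)\ge1$. Hence
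\begin{equation}\label{eq:type}
N(x,y)\le\frac{17}\eta,\qquad\text{and}\qquad N(x,y)\le\frac{17\cdot2^{y-x}}{m\eta}\quad\text{if }m>0.
\end{equation}

Next we count types. Let $p$ minimize $r_j$ over $j\le k$.
\begin{itemize}
\item For short $i<j\le p$, Lemma~\ref{lm:norm} gives $x_j\le x_i+3$, and we know that $y_j\le y_i$. If $x_i+y_i=x_j+y_j$, it follows that $0\le x_j-x_i\le3$. So on $[0,p]$ at most four types share a value of $x+y$.
\item For short indices with $p\le i<j$, we have $x_i\le x_j+3$ and $y_j\le y_i$. If $x_i-y_i=x_j-y_j$, then $0\le x_i-x_j\le3$. So on $[p,k]$ at most four types share a value of $x-y$.
\end{itemize}
In part (a), each of $x+y$ and $x-y$ takes at most $3+\log_2\frac{r_+G_+}{r_-G_-}$ values. Together with~\eqref{eq:type}, this proves (a).

In part (b), every short index has $r_j\in[M,3D]$ and $G_j\in[10L\eta M,2LD]$. So (a) gives the bound with $\log(1/\eta)$. If $m>0$, then (a) bounds the number of short indices with $G_j\ge mM$ by $\frac C\eta(1+\log\kappa+\log\frac DM)$. The remaining ones have $2^y<mM$ and $2^x>M/2$. By~\eqref{eq:type} and two geometric sums, they number at most $\frac{17}{m\eta}\cdot2mM\cdot\frac4M=136/\eta$.
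\end{proof}

\noindent\textbf{Lemma~\ref{lm:rate}.} \emph{The best iterate and the last iterate.}

\begin{proof}
We may assume that $g_0,\dots,g_k$ are nonzero, since otherwise $f_k=f^*$.

(a) Put $d_j=\nbr{w_j-w^*}$, $\Delta=\min_{j\le k}f_j-f^*$ and $q=1-1/(10\kappa)$. At a short index $d_{j+1}\le d_j$, by~\eqref{eq:short}. At any other index~\eqref{eq:dist} gives $d_{j+1}^2\le qd_j^2+s^2-\Delta/(5L)$. There are $N\ge k/2$ indices $j<k$ of the second kind, so
\[
0\le q^Nd_0^2+\rbr{s^2-\frac\Delta{5L}}\sum_{i=0}^{N-1}q^i .
\]
By the AM--GM inequality the sum is at least $Nq^{N/2}$. Hence $\Delta\le5Ls^2+5Ld_0^2q^{N/2}/N$, which gives (a).

(b) Let $p$ minimize $f_j$ over $j\le k$. We may assume $p<k$. Since $f_{p+1}\ge f_p$, inequality~\eqref{eq:desc} gives $G_p\le Ls/2$. By Lemma~\ref{lm:grad}, $G_j\le Ls$ for $p\le j\le k$, and so $h_j\ge s_j/(Ls)$ there. Put
\[
S_t=\sum_{j=t}^ks_j,\qquad F_t=\min_{t\le j\le k}f_j .
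\]
For $p\le t\le k$ and any $z$ with $f(z)\le F_t$, summing~\eqref{eq:dist} gives
\begin{equation}\label{eq:suffix}
\frac2{Ls}\sum_{j=t}^ks_j\rbr{f_j-f(z)}\le\nbr{w_t-z}^2+sS_t .
\end{equation}

Call $a\in[p,k]$ a \emph{record} if $f_a=F_a$. Given a record $a$, let $t\in[a,k]$ be the largest index with $S_t\ge S_a/2$, so that $S_t\le S_a/2+s$. Let $a'\ge t$ attain $F_t$. Then $a'$ is a record. Apply~\eqref{eq:suffix} from index $a$ with $z=w_a$, and discard the nonnegative terms before $t$. This gives the first of the inequalities
\[
f_{a'}-f_a\le Ls^2,\qquad S_{a'}-2s\le\tfrac12(S_a-2s),
\]
and the second follows from $S_{a'}\le S_t$.

Suppose $S_a\le(Q+2)s$ with $Q\ge1$. After $\lceil\log_2Q\rceil$ repetitions we reach a record $b$ with $S_b\le3s$. For this record, $f_k-f_b\le G_k\nbr{w_k-w_b}\le3Ls^2$. Consequently
\begin{equation}\label{eq:record}
f_k\le f_a+Ls^2(4+\log_2Q).
\end{equation}
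Taking $a=p$ and $Q=k$ proves the bound with $\log k$.

Now let $m>0$. If $S_p\le(\kappa^2+2)s$, take $a=p$ and $Q=\kappa^2$. Otherwise choose $t\ge p$ with $\kappa^2s\le S_t\le(\kappa^2+1)s$. Since $\nbr{w_t-w^*}\le G_t/m\le\kappa s$, inequality~\eqref{eq:suffix} with $z=w^*$ gives $F_t\le f^*+Ls^2$. Apply~\eqref{eq:record} with $Q=\kappa^2$ to an index $a\ge t$ attaining $F_t$. This proves the bound with $\log\kappa$.
\end{proof}

\noindent\textbf{Theorem~\ref{th:det}.} \emph{The rate from a fixed starting point.}

\begin{proof}
By Lemma~\ref{lm:norm}, we can use Lemma~\ref{lm:rate} with $s=3\eta D$.

(a) The hypothesis implies $1/\eta\le k$. So by Lemma~\ref{lm:count}(b), at most $k/2$ indices are short when the constant in the hypothesis is large enough. Combine the two parts of Lemma~\ref{lm:rate}.

(b) Let $M=\eta^2D$, and note that $\ell_k\le2\log(1/\eta)$ under~\eqref{eq:hor}. If $r_j\ge M$ for all $j\le k$, apply (a). Otherwise some $j\le k$ has $r_j<M$. Since $\nbr{\nabla f(0)}\le LD$,
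\[
f_j\le f(0)+LDM+LM^2/2\le f(0)+2L\eta^2D^2 ,
\]
and Lemma~\ref{lm:rate}(b) finishes the proof.
\end{proof}

\noindent\textbf{Theorem~\ref{th:origin}.} \emph{Distance from the origin under a random start.}

\begin{proof}
Put $\gamma=\nbr{\nabla f(0)}>0$, $\lambda=C_0(1+\chi+\log(1/\delta))$ and $d=\rho e^{-\lambda}$. The absolute constant $C_0\ge1$ is chosen at the end, and the constants $C$ below do not depend on it. Note that $Ld=\gamma\chi e^{-\lambda}<\gamma/2$.

\emph{Step 1: trajectories that come close to the origin.} Let $w_0\in B_\rho\setminus\{0\}$, and suppose $b\le k$ is the first index with $r_b\le d$. Then $G_b>\gamma/2$. For $j\le b$, Lemma~\ref{lm:norm} gives $r_j\le5\rho$, so $Ls_j\le5\eta\chi\gamma\le\gamma/20$. By Lemma~\ref{lm:grad},
\[
\gamma/2<G_b\le G_j\le G_0\le\gamma(1+\chi)\qquad(j\le b).
\]
Hence all these indices are short. Lemma~\ref{lm:count}(a), with $r_-=d$ and $r_+=5\rho$, gives $b\le C\lambda/\eta$.

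By~\eqref{eq:desc}, $f_j-f_b\ge\frac34\sum_{i=j}^{b-1}h_iG_i^2$. Summing~\eqref{eq:dist} with $z=w_b$ now gives
\begin{align*}
4\rho^2\ge\nbr{w_0-w_b}^2&\ge\sum_{j<b}\rbr{2h_j(f_j-f_b)-h_j^2G_j^2}\\
&\ge\frac12\sum_{j<b}h_j^2G_j^2+\frac32\sum_{j<i<b}h_jh_iG_i^2\ge\frac{\gamma^2}8\Big(\sum_{j<b}h_j\Big)^2 .
\end{align*}
Thus $L\sum_{j<b}h_j\le6\chi$.

Let $t$ be the largest multiple of $\lceil1/(2\eta)\rceil$ with $t\le b$. Then $r_b\ge(1-\eta)^{b-t}r_t\ge r_t/2$. Define the open set
\[
U=\{w:\ 0<\nbr w<6\rho,\ \nbr{\nabla f(w)}>\gamma/2\}.
\]
We have shown that $w_0$ belongs to
\[
E_t=\Big\{w_0\in B_\rho:\ w_0,\dots,w_{t-1}\in U,\ \ r_t\le2d,\ \ L\sum_{j<t}h_j\le6\chi\Big\}
\]
for some $t\le k$ in a fixed list of at most $C\lambda$ integers.

\emph{Step 2: the effect of one update on volume.} On $U$ write
\[
u(w)=\frac{\nabla f(w)}{\nbr{\nabla f(w)}},\qquad h(w)=\frac{\eta\nbr w}{\nbr{\nabla f(w)}},\qquad T(w)=w-\eta\nbr wu(w).
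\]
The map $u$ is $(4L/\gamma)$-Lipschitz on $U$. So $w\mapsto\eta\nbr wu(w)$ has Lipschitz constant at most $\eta+24\eta\chi<1/2$, and $T$ is injective and Lipschitz on $U$. By Rademacher's theorem, $\nabla^2f$ exists almost everywhere, with norm at most $L$. At such points, with $\hat w=w/\nbr w$, the derivative of $T$ is
\[
T'(w)=(I-\eta u\hat w^\top)-h(I-uu^\top)\nabla^2f(w).
\]
Let $c=\inner u{\hat w}$. The first matrix has determinant $1-\eta c$, and its inverse has norm at most $2$. The second term has norm at most $Lh\le12\eta\chi<1/4$. Therefore
\[
|\det T'(w)|\ge(1-\eta c)(1-2Lh)^n\ge(1-\eta c)e^{-4nLh}.
\]
Also $\nbr{T(w)}^2/\nbr w^2\le(1-\eta c)^2+\eta^2\le(1-\eta c)^2e^{2\eta^2}$. The factor $1-\eta c$ cancels in the ratio, leaving
\[
\frac{|\det T'(w)|}{\nbr{T(w)}}\ge\frac{e^{-\eta^2-4nLh(w)}}{\nbr w}.
\]
Let $\mu$ be the measure with density $1/\nbr w$. For an injective Lipschitz map and Borel $\varphi\ge0$, the change of variables formula states that $\int_U(\varphi\circ T)|\det T'|\,dw=\int_{T(U)}\varphi\,dw$~\cite[Section 3.3]{eg}. Hence, for every Borel $\phi\ge0$,
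\begin{equation}\label{eq:push}
\int_U\phi(T(w))\,e^{-\eta^2-4nLh(w)}\,d\mu(w)\le\int\phi\,d\mu .
\end{equation}

\emph{Step 3: the probability.} Let $\phi_0$ be the indicator of $B_{2d}$. Let $\phi_{i+1}=e^{-\eta^2-4nLh}\,(\phi_i\circ T)$ on $U$, and $\phi_{i+1}=0$ elsewhere. By~\eqref{eq:push},
\[
\int\phi_t\,d\mu\le\mu(B_{2d})=\frac n{n-1}\omega_n(2d)^{n-1},
\]
where $\omega_n$ is the volume of the unit ball. On $E_t$ we have $\phi_t\ge e^{-1-24n\chi}$, and the density of $\mu$ is at least $1/\rho$. Using $n\le2(n-1)$,
\[
\Pr(E_t)\le\frac{\rho\,\mu(E_t)}{\omega_n\rho^n}\le2e\rbr{2e^{48\chi-\lambda}}^{n-1}.
\]
Summing over the list from Step 1 gives $\Pr(\min_{j\le k}r_j\le d)\le(C\lambda e^{48\chi-\lambda})^{n-1}$. For $C_0$ large enough, $C\lambda e^{48\chi-\lambda}\le e^{-\lambda/2}\le\delta^2$. The probability is then at most $\delta^{2(n-1)}\le\delta^n$.
\end{proof}

\noindent\textbf{Theorem~\ref{th:main}.} \emph{The rate from a random starting point.}

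\begin{proof}
(a) The hypothesis gives $\eta\chi\le\eta^2k\le1/100$, so Theorem~\ref{th:origin} applies. With probability at least $1-\delta^n$, all $j\le k$ satisfy $r_j\ge M$, where
\[
\log(D/M)=\log(D/\rho)+C(1+\chi+\log(1/\delta)).
\]
Now apply Theorem~\ref{th:det}(a).

(b) Let $C'$ be the constant in the hypothesis of (a). If $\eta k\ge2C'\chi$, then (a) applies, because $\ell_k\le2\log(1/\eta)$. Otherwise $\nbr{\nabla f(0)}\le2C'L\rho/(\eta k)$. Convexity gives $f(0)-f^*\le\nbr{\nabla f(0)}\nbr{w^*}$, and the claim follows from Theorem~\ref{th:det}(b).
\end{proof}

\noindent\textbf{Theorem~\ref{th:ngd}.} \emph{The rate with constant step length.}

\begin{proof}
By Lemma~\ref{lm:grad}, the short indices form an initial segment. On this segment $\nbr{w_j-w^*}\le R$ by~\eqref{eq:short}, and so $10Ls<G_j\le LR$. In particular, the segment is empty unless $R>10s$. The path length bound in Lemma~\ref{lm:grad} shows that at most $1+8R/s$ short indices share a value of $\lfloor\log_2G_j\rfloor$. So there are at most $C(R/s)\log(2+R/s)$ short indices, which is at most $k/2$ by hypothesis. Apply both parts of Lemma~\ref{lm:rate}.
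\end{proof}

\noindent\textbf{Theorem~\ref{th:lower}.} \emph{The logarithmic lower bound.}

\begin{proof}
We use the interpolation theorem of Taylor, Hendrickx and Glineur~\cite{thg}. Given finitely many triples $(w_i,g_i,f_i)$, there is a convex $f$ with $L$-Lipschitz gradient, $f(w_i)=f_i$ and $\nabla f(w_i)=g_i$ if and only if
\begin{equation}\label{eq:interp}
Q_{ij}:=f_i-f_j-\inner{g_j}{w_i-w_j}\ge\frac{\nbr{g_i-g_j}^2}{2L}\qquad\text{for all }i\ne j .
\end{equation}

\emph{Directions.} For $0\le j\le k$, let $a_j=1/(16(k+1-j))$ and $A_j=\sum_{i<j}a_i$. Define a symmetric matrix indexed by $0,\dots,k$ by
\[
\Gamma_{jj}=1,\qquad\Gamma_{ij}=-a_i-\tfrac18\mathbf 1_{\{j=i+1\}}\quad(i<j).
\]
The matrix with entries $\mathbf 1_{\{p\ne q\}}/\max\{p,q\}$, $1\le p,q\le k+1$, has norm at most $4$. This follows from the Schur test, since $\sum_{q\ne p}q^{-1/2}/\max\{p,q\}\le4p^{-1/2}$. The adjacency matrix of a path has norm at most $2$. Hence $\Gamma\succeq(1-\frac4{16}-\frac28)I=\frac12I$.

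It follows that $\Gamma$ is the Gram matrix of unit vectors $u_0,\dots,u_k\in\R^{k+2}$. For any $c\in\R^{k+1}$, their span contains a vector $v$ with $\inner{u_j}v=c_j$ for all $j$ and $\nbr v^2=c^\top\Gamma^{-1}c\le2\nbr c^2$. By adding a component orthogonal to the span, we can give $v$ any larger norm.

\emph{Points.} Let $b_0=0$, and $b_j=A_j+1/8$ for $j\ge1$. Since $A_j\le\frac1{16}\log\frac{k+1}{k+1-j}$ and $\int_0^1\log^2t\,dt=2$,
\[
\sum_{j=0}^k\rbr{\tfrac12-b_j}^2\le\sum_{j=0}^k\rbr{\tfrac14+A_j^2}\le(k+1)\rbr{\tfrac14+\tfrac1{128}}.
\]
Because $r\ge10s\sqrt k$ and $R\ge s\sqrt k$, we can choose $w_0$, and then $w^*$, such that for all $j$
\[
\inner{u_j}{w_0}=s\rbr{\tfrac12-b_j},\quad\nbr{w_0}=r,\qquad\inner{u_j}{w_0-w^*}=\tfrac s4,\quad\nbr{w_0-w^*}=R .
\]
Set $w_{j+1}=w_j-su_j$. The definition of $\Gamma$ gives
\begin{equation}\label{eq:gram}
\inner{u_j}{w_j-w_i}=s\rbr{A_j-A_i+\tfrac18}\qquad(i<j).
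\end{equation}
In particular $\inner{u_j}{w_j-w_0}=sb_j$ for all $j$. So $\inner{u_j}{w_j}=s/2$, and therefore $\nbr{w_{j+1}}=\nbr{w_j}=r$.

\emph{Values.} Put $G=Ls/16$, $g_j=Gu_j$ and $f_j=Gs(A_j+1/8)$. Add the triple $(w^*,0,0)$, with index $*$. The right side of~\eqref{eq:interp} is at most $2G^2/L=Gs/8$. Using~\eqref{eq:gram}, we check the four cases:
\begin{align*}
Q_{ij}&=Gs/8&&(i<j),\\
Q_{ij}&\ge Gs\sum_{l=j}^{i-1}\Gamma_{jl}\ge Gs\rbr{1-\tfrac1{16}-\tfrac18}&&(i>j),\\
Q_{i*}&=f_i\ge Gs/8,\\
Q_{*j}&=Gs\rbr{b_j+\tfrac14-A_j-\tfrac18}\ge Gs/8 .
\end{align*}
So an interpolating function exists. Its gradient vanishes at $w^*$, which gives $f^*=0$, and $w_0,\dots,w_k$ is its normalized sequence. Finally,
\[
f(w_k)=\frac{Ls^2}{256}\Big(2+\sum_{p=2}^{k+1}\frac1p\Big)\ge\frac{Ls^2(1+\log k)}{256}.\qedhere
\]
\end{proof}

\end{document}
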